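# The Capacity of Over-the-Air Mixture of Experts: An Exact Memory–Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-Experts (MoE) models are spread over wireless clients because no single client can store them. The experts' outputs are added over the air so that more active experts cost no extra bandwidth. These aims conflict: superposition amplifies only what the experts have in common, and common content is stored more than once. We determine the price of this conflict. Let $S$ be the total expert memory per channel use and $P$ the sum of the received powers. If the cloud may use its downlink during aggregation and the number of active experts is free, the rate at which it can recover task information is exactly

$$
C(S,P)=\min\Big\{S,\ \operatorname{arcsinh}\sqrt{SP/2}\Big\}
$$

for all $S$ and $P$. The converse covers every training rule, router and transceiver. Under Top-$K$ routing with $K\ge5$, we find the least power exactly outside two narrow windows of redundancy, and within a factor $1+2/K$ inside them. For one-shot aggregation, as in AirMoE, we find it exactly throughout the low-redundancy range and at every integer level of sharing, and within 0.52 dB elsewhere. This also closes an open interval in the capacity of the Gaussian multiple-access diamond channel with three or more relays.

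## I. Introduction

Large models exceed the memory of an edge device. Wireless MoE responds by keeping a frozen backbone in the cloud and placing the task-specific experts on many clients. In AirMoE [1], the cloud selects $K$ clients using compact digital reports. The selected clients then transmit together, and the multiple-access channel adds their outputs. The aggregation time does not grow with $K$.

This leaves a basic question unanswered: how much of what the experts know can such a system deliver? The analysis in [1] bounds the gradient bias of one update rule and interprets it as an accuracy floor. A bound of that kind does not constrain other designs. It also does not involve memory, which is the reason for distributing the model.

Memory and channel quality cannot be treated separately. Suppose each active client arrives with power $P_0$. If all $K$ hold the same expert, their amplitudes add and the signal-to-noise ratio (SNR) is $K^2P_0$, but the model is stored $K$ times. If their outputs are independent, no memory is wasted and the SNR is $KP_0$. Between these extremes lie learned routers, overlapping experts, coded storage and feedback.

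We characterize this tradeoff. The contributions are the following.

- **A universal converse.** Every Top-$K$ system that delivers rate $R$ obeys $4\sinh^2R\le PK(1-e^{-2S/K})$. The bound does not depend on the number of clients, and its underlying form holds at every blocklength.
- **The capacity with an interactive downlink.** We construct a storage code and an analog aggregation rule that meet the converse. Their design reduces to writing a multiple of the identity as a sum of $K$ projections.
- **One-shot aggregation.** We determine the least power over the whole low-redundancy range. At higher redundancy, an overlapping storage scheme meets the interactive converse without feedback.
- **Consequences.** We obtain a loss floor that no training method can cross, and we resolve a range of the diamond channel left open in [11].

Section II discusses earlier work and Section III sets up the model. Section IV describes the schemes, Section V states the guarantees, and Section VI evaluates them. Section VII concludes. The proofs are in the appendices.

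## II. Related Work

### A. Wireless MoE and Over-the-Air Computing

Computation by superposition goes back to [5]. Recent over-the-air MoE systems design routing, power control and beamforming for given experts [1]–[3], and [4] treats the gate as a finite-rate channel. Model capacity has been measured by the number of random facts a network can store [6]. Storage at transmitters has been studied through degrees of freedom [7].

We optimize what the experts store jointly with what they send, and we seek the answer at finite SNR.

### B. Diamond Channels

With a single query, no routing and no feedback, our model becomes the Gaussian multiple-access diamond channel [8]–[10]. The closest work is that of Saeedi Bidokhti, Kramer and Shamai [11]. They combine Marton coding [12] with Ozarow's auxiliary noisy output [13]. They obtain the capacity for link rates $c\le C_C$, for $C_L\le c\le C_U$, and under full cooperation. For $K\ge3$, their bounds leave open the interval $C_C<c<C_L$, which contains every coherent gain between $1$ and $K/2$.

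We keep the auxiliary output and replace their covariance-based bound by a new entropy inequality. This closes the interval.

### C. Multiple Access with Feedback

Our interactive scheme builds on Schalkwijk–Kailath refinement [14], Ozarow's two-user scheme [15] and Kramer's Fourier-modulated estimate correction [16]. Those multiple-access schemes carry independent messages. Their symmetric sum capacity was settled by Sula, Gastpar and Kramer [17] using dependence balance [18]. It coincides with the endpoint $S=R$ of our formula. The case $S>R$, where the stored contents are dependent and can be designed, is the subject of this paper.

The converse transforms the channel output into a Gaussian variable. Distribution-function transforms appear in posterior matching [19], and the Lipschitz property we need is a one-dimensional case of [20]. Related transport arguments for entropy inequalities appear in [21], [22].

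## III. Finite-Memory Over-the-Air MoE Formulation

Logarithms are natural and channel uses are real unless stated otherwise. Table I lists the main symbols.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Number of clients, and largest number active per query |
| $M$, $n$, $L=Mn$ | Queries, channel uses per query, total channel uses |
| $R$, $S$, $P$, $\delta$ | Answer rate, memory, power and control rate, per channel use |
| $r=S/R$ | Storage redundancy |
| $V=e^{2R}-1$ | SNR that one transmitter needs for rate $R$ |
| $g_K(s)$ | $K(1-e^{-2s/K})$, which is concave and at most $2s$ |

### A. Network and Storage Setting

A task is a random table $W=(W_1,\dots,W_M)$ of answers to $M$ queries. It represents the knowledge that the frozen backbone lacks. Training is an arbitrary map from $W$ to $\theta=(\theta_1,\dots,\theta_N)$. Client $j$ holds $\theta_j$, which lies in a finite set $\Theta_j$ and includes its weights and retrieval library at machine precision. The memory is

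$$
S=\frac1L\sum_{j=1}^N\ln|\Theta_j|.
$$

Thus $r$ is the total expert memory divided by the size of the answer table.

### B. Routing and Communication Model

To serve query $i$, the cloud broadcasts it. A digital control exchange produces a transcript $T_i$ known to everyone. We allow $T_i$ to be any function of $W$ with at most $e^{n\delta}$ values. It determines an active set $\mathcal A_i$ of at most $K$ clients. The cloud then receives

$$
Y_{i,k}=\sum_{j\in\mathcal A_i}X_{j,i,k}+G_{i,k},\qquad k=1,\dots,n, \tag{1}
$$

and estimates $W_i$ from $i$, $T_i$ and these outputs. The noises $G_{i,k}$ are independent standard Gaussians. Inactive clients send zero, and the power is

$$
P=\frac1L\sum_{i,j,k}\mathbb E X_{j,i,k}^2.
$$

We consider two classes of systems.

- In a **one-shot** system, $X_{j,i,k}$ is a function of $(i,\theta_j,T_i)$.
- In an **interactive** system, it may also depend on the earlier outputs $Y_{i,1},\dots,Y_{i,k-1}$.

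AirMoE is one-shot. Its routing statistics, fusion weights and power scalings form $T_i$, and $X_j$ is the expert output multiplied by the pre-scaling and the channel gain.

### C. Design Objective

Let the $W_i$ be independent and uniform on a common finite set. The logarithm of its size, divided by $n$, is the rate. A triple $(R,S,P)$ is *achievable* if, for every $\varepsilon>0$, some system has:

- rate at least $R-\varepsilon$;
- memory at most $S+\varepsilon$ and power at most $P+\varepsilon$;
- control rate and average error probability at most $\varepsilon$.

The numbers $n$, $M$ and $N$ are free. The achievable set is closed by definition.

Write $P_K^{\rm int}(R,S)$ and $P_K^{\rm one}(R,S)$ for the least achievable powers in the two classes. The capacity $C(S,P)$ is the supremum of the achievable interactive rates over all $K$.

## IV. Methodology

### A. Placement and Routing

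It is enough to design a code for one query and $K$ clients. For any $N\ge K$ and any multiple $M$ of $N$, assign query $i$ to clients $i+1,\dots,i+K$ modulo $N$. This needs no control messages and gives every client the same memory and power. Concatenating single-query codes allows time sharing.

### B. Interactive Aggregation

Pair the real channel uses into complex ones and divide by $\sqrt2$. The noise then has unit variance and the power per use is still $P$. Put

$$
\alpha=\frac Kr,\quad q=e^{-2S/K},\quad Q=q^\alpha=\frac1{1+V},\quad \lambda=\frac{1-q}{1-Q},\quad \omega=e^{2\pi\mathrm i/K}.
$$

The scheme uses matrices $B_k\in\mathbb C^{b\times d_k}$, $k=1,\dots,K$, such that

$$
\sum_k d_k=\alpha b,\qquad \sum_kB_kB_k^*=I,\qquad B_k^*\Sigma_k^{-1}B_k=\lambda I, \tag{2}
$$

where

$$
\Sigma_k=Q\sum_{l<k}B_lB_l^*+\sum_{l\ge k}B_lB_l^* .
$$

Lemma 2 constructs these matrices. The answer is a grid point $w=(w_1,\dots,w_K)$ with $w_k\in\mathbb C^{d_k}$. Client $j$ stores a rounded copy of

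$$
z_j=\sum_l\omega^{jl}B_lw_l\in\mathbb C^b .
$$

**Algorithm 1 (interactive aggregation of one query).** Set $\hat w=0$. For rounds $m=0,\dots,J-1$ and, within each round, phases $k=1,\dots,K$:

1. Client $j$ forms $v_j=z_j-\sum_l\omega^{jl}B_l\hat w_l$.
2. Over $d_k$ complex uses, all clients simultaneously send
$$
X_j=\frac{\sqrt{VQ^{-m}}}{K\lambda}\,\omega^{-jk}B_k^*\Sigma_k^{-1}v_j .
$$
3. The cloud receives $Y$, adds $Q\sqrt{VQ^m}\,Y$ to $\hat w_k$, and broadcasts the result.

Output the grid point nearest to $\hat w$.

Each client sends a mixture of all the current errors. The channel performs a Fourier sum that cancels every block except the $k$th, and that block adds coherently.

### C. One-Shot Aggregation

Without feedback, the correlation must be built into the stored content. We take $K$ random codebooks, called layers, and keep only tuples of codewords that are suitably correlated. This is Marton's construction.

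We then let each client hold $\ell$ cyclically consecutive layers and send $1/\ell$ times their sum. Every layer has $\ell$ holders, so the received signal is unchanged while the power falls. A client indexes only those $\ell$-tuples that occur in the code. This costs less memory than storing $\ell$ separate indices, and the saving makes the scheme optimal.

## V. Theoretical Guarantees

### A. Assumptions

**Assumption 1 (Uplink).** Transmissions are synchronized, and the noise is independent of the task.

**Assumption 2 (Downlink).** The cloud's broadcasts are noiseless and are not charged to $P$.

Randomness independent of the task and the noise, such as training seeds and fading gains, can be revealed to everyone without charge. The converse proofs then apply with this randomness added to the conditioning. Under fading, $X_j$ denotes client $j$'s contribution at the receiver.

### B. Limits on Every Design

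**Lemma 1 (Superposition inequality).** Let $X_1,\dots,X_K$ be finitely valued real random variables with any joint law. Let $X=\sum_jX_j$ and $Y=X+G$, where $G$ is an independent standard Gaussian. Then

$$
2\sinh I(X;Y)\le\sum_{j=1}^K\sqrt{\mathbb EX_j^2\,\big(1-e^{-2I(X_j;Y)}\big)} . \tag{3}
$$

*Proof.* See Appendix A.

The lemma says that a client contributes coherently only to the extent that the output reveals its own signal. A client with finite memory has only a finite amount to reveal.

**Theorem 1 (Memory–power converse).** Consider any system and any distribution of $W$. Let $T$ and $Y$ collect the transcripts and outputs of all $M$ queries, and put $R_0=I(\theta;Y\mid T)/L$. Then

$$
I(W;T,Y)\le L(R_0+\delta),\qquad R_0\le\min\{S,\tfrac12\ln(1+KP)\}, \tag{4}
$$

and

$$
4\sinh^2R_0\le P\,g_K(S). \tag{5}
$$

If the system is one-shot, then for all $0<R\le R_0$ and $0<t\le1$,

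$$
4\sinh^2x\le tP\,g_K(x+S-R),\qquad x=\tfrac12\ln(1-t+te^{2R}). \tag{6}
$$

Every achievable triple satisfies the second bound in (4) and the bound (5), with $R$ in place of $R_0$. Every one-shot achievable triple also satisfies (6).

*Proof.* See Appendix B.

By (4), redundancy $r<1$ is impossible. For $r\ge K$, the least power is $V/K$, attained by giving all $K$ clients the same codeword. From now on we take $R>0$, $K\ge2$ and $1\le r\le K$.

### C. Main Result

**Lemma 2 (Storage matrices).** Matrices satisfying (2) exist if $\alpha$ is an integer in $[1,K]$. They also exist if $K\ge5$ and $\alpha$ is rational with $\alpha(K-\alpha)\ge K$.

*Proof.* See Appendix C.

**Theorem 2 (Capacity of interactive over-the-air MoE).** Define

$$
P^\star=\frac{4\sinh^2R}{K(1-e^{-2S/K})}. \tag{7}
$$

1. If $r(K-r)\ge K$, or if $K/r$ is an integer, then $P_K^{\rm int}(R,S)=P^\star$.
2. If $K\ge5$, then $P^\star\le P_K^{\rm int}(R,S)\le(1+2/K)P^\star$ for every $r\in[1,K]$.
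3. For all $S,P>0$,
$$
C(S,P)=\min\Big\{S,\ \operatorname{arcsinh}\sqrt{SP/2}\Big\}. \tag{8}
$$

*Proof.* See Appendix D.

For $K\ge5$, part 1 covers every redundancy in $[1+2/K,\,K-2]$, at every SNR. Part 3 shows that, once the table fits in memory, memory and power matter only through their product. Doubling the storage is worth exactly as much as doubling the power.

**Corollary 1 (A floor for every training method).** Suppose the $W_i$ are independent discrete labels and the cloud outputs a predictive distribution. The expected cross-entropy, averaged over queries, is at least

$$
\frac1M\sum_iH(W_i)-n\big(C(S,P)+\delta\big).
$$

If instead the $W_i$ are independent standard Gaussian vectors in $\mathbb R^d$, the mean squared error per coordinate is at least $\exp\{-2n(C(S,P)+\delta)/d\}$.

*Proof.* See Appendix G.

These bounds hold for every $n$, $M$ and $N$. They depend on the hardware budgets and not on the optimizer.

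### D. One-Shot Aggregation

For $0\le u\le KV$, define

$$
\big(S(u),P(u)\big)=
\begin{cases}
\left(\dfrac K2\ln\Big(1+\dfrac uK\Big)+\dfrac12\ln\dfrac{1+V}{1+u},\ \ \dfrac{V(1+u/K)}{1+u}\right), & u\le V,\\[3mm]
\left(\dfrac K2\ln\Big(1+\dfrac uK\Big),\ \ \dfrac{V^2(1+u/K)}{(1+V)u}\right), & u\ge V.
\end{cases} \tag{9}
$$

The function $S(u)$ increases continuously and strictly from $R$ to $KR$. For $u\ge V$, the power $P(u)$ equals $P^\star$ at $S=S(u)$.

**Theorem 3 (Least one-shot power).** Let $S=S(u)$. If $u\le V$, or if $u/V$ is an integer, then

$$
P_K^{\rm one}(R,S)=P(u).
$$

Otherwise, with $\ell=\lfloor u/V\rfloor$,

$$
P(u)\le P_K^{\rm one}(R,S)\le\Big(1+\frac1{4\ell(\ell+1)}\Big)P(u)\le\frac98P(u).
$$

*Proof.* See Appendices E and F.

Below $u=V$, each client needs only one layer. Above it, sharing layers brings one-shot aggregation within 0.52 dB of the best interactive system. At integer levels of sharing, interaction gives no gain at all.

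**Corollary 2 (Diamond channel).** Consider the symmetric Gaussian multiple-access diamond channel with $K$ relays, link rate $c$ and power $P_0$ per relay.

1. The Marton rate of [11, Theorem 3] is the capacity for every $c\le C_U$, with $C_U$ defined in [11, (42)].
2. For $\ell=1,\dots,K$, let $V_\ell>0$ solve $\frac{V_\ell}{1+V_\ell}\big(\frac1\ell+\frac{V_\ell}K\big)=KP_0$. At $c=\frac12\ln(1+\ell V_\ell/K)$, the capacity is $\frac12\ln(1+V_\ell)$.

*Proof.* See Appendix G.

Part 1 closes the interval $(C_C,C_L)$. In part 2, the values $\ell=1$ and $\ell=K$ are the known points $C_U$ and full cooperation. The other $K-2$ values lie in the upper range that [11] also leaves open.

## VI. Evaluation and Analyses

Table II evaluates the formulas at AirMoE's default $K=5$ and at two bits per channel use, so that $V=15$. No simulation is involved. The baseline gives the same codeword to $r$ clients and needs power $V/r$.

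**Table II. Total power required, rounded to two decimals**

| Redundancy $r$ | Replication | One-shot optimum | Interactive optimum |
|---|---|---|---|
| 1 | 15.00 | 15.00 | 6.61 |
| 2 | 7.50 | 4.23 | 4.20 |
| 3 | 5.00 | between 3.47 and 3.55 | 3.47 |
| 5 | 3.00 | 3.00 | 3.00 |

**RQ1: Do more active experts bring a quadratic SNR gain?** Only if memory grows too. Since $4\sinh^2R=V^2/(1+V)\ge V-1$, inequality (5) gives $V\le1+2SP$. With $P=KP_0$ and fixed memory, the usable SNR grows at most linearly in $K$.

**RQ2: Is replication a good use of spare memory?** At low rate it is optimal. Inequality (5) gives $P\ge2R/r$, which is the energy-per-bit bound $E_b/N_0\ge(\ln2)/r$. Replication attains this as $R\to0$ for integer $r\le K$. At higher rate, the optimal scheme with unrestricted $K$ uses less power by the factor $2R/(1-e^{-2R})$, which is unbounded.

**RQ3: Can a better router raise the limit?** By (4), control messages raise the bound by at most their own rate $\delta$. A fixed cyclic router attains every exact value above. Learned routing may make good experts easier to find, but compact routing statistics cannot change the capacity.

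## VII. Conclusion

We found the capacity of an over-the-air MoE whose experts have finite memory. With an interactive downlink and unrestricted activation, it is given by (8) for all parameters. Under Top-$K$ routing, we obtained the least power exactly over broad ranges, both with and without interaction.

Two gaps remain for fixed $K$: the interactive redundancies outside part 1 of Theorem 2, and noninteger $u/V>1$ in Theorem 3. We do not claim that the converse is tight there. The constructions use long answers and a placement computed from the whole task, and the interactive one uses many rounds of noiseless feedback. Whether gradient-trained experts can approach these limits is open.

## Appendix A: Proof of Lemma 1

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $f$ and $F$ be those of $Y$. Define

$$
\tau=\Phi^{-1}\circ F,\qquad \xi=\tau(Y).
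$$

Then $\tau$ is a smooth increasing bijection, $\xi$ is standard Gaussian, and $f=(\varphi\circ\tau)\,\tau'$. Since $F(y)=\mathbb E\Phi(y-X)$, we also have $|\tau(y)-y|\le\max|X|$.

The function $\psi=\varphi\circ\Phi^{-1}$ is concave, because $\psi''=-1/\psi$. Therefore

$$
f(y)=\mathbb E\,\psi(\Phi(y-X))\le\psi(F(y))=\varphi(\tau(y)).
$$

Thus $0<\tau'\le1$, and $\Lambda=-\ln\tau'(Y)$ is nonnegative. Taking logarithms in the formula for $f$ gives

$$
\mathbb E\Lambda=h(Y)-h(\xi)=I(X;Y).
$$

Apply Gaussian integration by parts, first in $\xi$ and then in $G$:

$$
\mathbb E[Y\xi]=\mathbb E(\tau^{-1})'(\xi)=\mathbb Ee^{\Lambda},\qquad
\mathbb E[G\xi]=\mathbb E\tau'(Y)=\mathbb Ee^{-\Lambda}.
$$

Both steps are valid because $\tau$ and $\tau^{-1}$ are increasing and grow linearly. Subtracting, and using the convexity of $\sinh$ on $[0,\infty)$,

$$
\mathbb E[X\xi]=2\,\mathbb E\sinh\Lambda\ge2\sinh I(X;Y). \tag{10}
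$$

If $\mathbb EX_j^2>0$, the Gaussian maximum-entropy bound gives

$$
I(X_j;Y)=I(X_j;\xi)\ge-\tfrac12\ln\min_c\mathbb E(\xi-cX_j)^2
=-\tfrac12\ln\Big(1-\frac{(\mathbb E[X_j\xi])^2}{\mathbb EX_j^2}\Big).
$$

Hence $\mathbb E[X_j\xi]$ is at most the $j$th term on the right of (3). This is trivially true when $X_j=0$. Summing over $j$ and using (10) proves the lemma. ∎

## Appendix B: Proof of Theorem 1

**The general bounds.** The chain $W\to(\theta,T)\to Y$ is Markov and $H(T)\le L\delta$. This gives the first bound in (4). Also, $LR_0\le H(\theta)\le LS$.

List all channel uses as $k=1,\dots,L$, and condition on a value of the history $(T,Y_1,\dots,Y_{k-1})$. The active set is then fixed, each $X_{j,k}$ is a function of $\theta_j$, and $G_k$ is independent of $\theta$. Under this conditional law, put

$$
a_k=I(\theta;Y_k),\qquad s_k=\sum_{j=1}^NI(\theta_j;Y_k),\qquad p_k=\sum_j\mathbb EX_{j,k}^2 .
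$$

Apply Lemma 1 to the active clients, adding zero inputs if there are fewer than $K$. Data processing, Cauchy–Schwarz and the concavity of $1-e^{-2s}$ give

$$
2\sinh a_k\le\sqrt{p_k\,g_K(s_k)} .
$$

Average over $k$ and the history. By the chain rule, the averages of $a_k$, $p_k$ and $s_k$ are $R_0$, $P$ and

$$
s=\frac1L\sum_jI(\theta_j;Y\mid T)\le S.
$$

Convexity of $\sinh$, Cauchy–Schwarz and concavity of $g_K$ now give

$$
4\sinh^2R_0\le P\,g_K(s). \tag{11}
$$

This implies (5). Averaging $a_k\le\frac12\ln(1+Kp_k)$ completes (4).

**The one-shot bound.** Let $Y'=\sqrt t\,Y+\sqrt{1-t}\,G'$, with fresh standard Gaussian noise $G'$. As there is no feedback, $Y'$ is the output of the same system with all inputs multiplied by $\sqrt t$. Put

$$
x'=\frac1LI(\theta;Y'\mid T),\qquad s'=\frac1L\sum_jI(\theta_j;Y'\mid T).
$$

Inequality (11) gives $4\sinh^2x'\le tP\,g_K(s')$. Next,

$$
\begin{aligned}
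LS&\ge\sum_jH(\theta_j\mid T)=Ls'+\sum_jH(\theta_j\mid T,Y')\\
&\ge Ls'+H(\theta\mid T)-Lx'\ \ge\ L(s'+R_0-x').
\end{aligned}
$$

Therefore $s'\le x'+S-R$.

For independent random vectors $A,B\in\mathbb R^L$ with densities, the entropy power inequality [27] states that $e^{2h(A+B)/L}\ge e^{2h(A)/L}+e^{2h(B)/L}$. Apply it to $Y'$ for each value of $T$. Since $a\mapsto\ln(1-t+te^{2a})$ is convex and increasing, averaging gives $x'\ge x$.

Finally, for $\Delta\ge0$, the function

$$
\frac{\sinh^2y}{g_K(y+\Delta)}=\frac{\sinh^2y}{y}\cdot\frac{y}{g_K(y+\Delta)}
$$

increases with $y>0$. The second factor is nondecreasing because $g_K(\cdot+\Delta)$ is concave and nonnegative. Taking $\Delta=S-R$, we may replace $x'$ by $x$, which proves (6).

**Achievable triples.** Independence of the answers gives

$$
\sum_iI(W_i;T,Y)\le I(W;T,Y). \tag{12}
$$

Fano's inequality and (4) then give $R_0\ge R-o(1)$ as $\varepsilon\to0$. The stated bounds follow by continuity. ∎

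## Appendix C: Proof of Lemma 2

We use two published results.

**Fact 1** (Kruglyak, Rabanovich and Samoilenko [23, Theorem 6]; see also [24, Theorem 2.2]). Let $K\ge5$, and let $\alpha$ be rational with $\alpha(K-\alpha)\ge K$. For some finite $b$, there are orthogonal projections $\Pi_1,\dots,\Pi_K$ on $\mathbb C^b$ with $\sum_k\Pi_k=\alpha I$.

**Fact 2** (Klyachko [25]; see also [26, Theorem 4.2]). If Hermitian matrices $H_1,\dots,H_K$ sum to zero, there are complex matrices $A'_1,\dots,A'_K$ of the same size with $A'_1\cdots A'_K=I$, where the singular values of $A'_k$ are the exponentials of the eigenvalues of $H_k$.

For integer $\alpha$, take $b=1$, with $\Pi_k=1$ for $k\le\alpha$ and $\Pi_k=0$ otherwise. In the other case, use Fact 1. Put $d_k=\operatorname{rank}\Pi_k$. Taking traces gives $\sum_kd_k=\alpha b$.

Apply Fact 2 to $H_k=\frac12(\ln q)(\Pi_k-\frac\alpha KI)$, and set $A_k=q^{\alpha/(2K)}A'_k$. Then $A_1\cdots A_K=\sqrt Q\,I$. The singular values of $A_k$ are $\sqrt q$, with multiplicity $d_k$, and $1$. Hence

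$$
A_kA_k^*=I-(1-q)E_kE_k^*
$$

for some $b\times d_k$ matrix $E_k$ with $E_k^*E_k=I$.

Let $A_{<k}=A_1\cdots A_{k-1}$, and define

$$
\widetilde\Sigma_k=A_{<k}A_{<k}^*,\qquad B_k=\sqrt\lambda\,A_{<k}E_k .
$$

Then $B_k^*\widetilde\Sigma_k^{-1}B_k=\lambda I$ and

$$
\widetilde\Sigma_k-\widetilde\Sigma_{k+1}=(1-Q)B_kB_k^* .
$$

Since $\widetilde\Sigma_1=I$ and $\widetilde\Sigma_{K+1}=QI$, summing over all $k$ gives $\sum_kB_kB_k^*=I$. Summing over the first $k-1$ indices then gives $\widetilde\Sigma_k=\Sigma_k$. This proves (2). ∎

## Appendix D: Proof of Theorem 2

The lower bound $P^\star$ is (5). Suppose first that Lemma 2 applies, and let $D=\sum_kd_k=\alpha b$.

**The answer set.** Let the $2D$ real coordinates of $w$ be independent and uniform on a centered, equally spaced grid with variance $1/2$ and

$$
\nu=\lfloor Q^{-J/2}/J\rfloor
$$

points. The grid is bounded uniformly in $J$, and its spacing is at least $\sqrt6\,JQ^{J/2}$. Algorithm 1 takes $n=2DJ$ real uses. Its rate is $(\ln\nu)/J$, which tends to $R$.

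**Analysis without rounding.** Write $e_k=w_k-\hat w_k$. Since $v_j=\sum_l\omega^{jl}B_le_l$,

$$
\sum_j\omega^{-jk}v_j=KB_ke_k .
$$

By (2), the channel delivers $Y=\sqrt{VQ^{-m}}\,e_k+G$. The update is therefore

$$
e_k\leftarrow Qe_k-Q\sqrt{VQ^m}\,G .
$$

The error blocks remain centered and independent. If $e_k$ has covariance $Q^mI$ before the update, its covariance afterwards is $Q^{m+2}(1+V)I=Q^{m+1}I$.

In round $m$ and phase $k$, each $v_j$ thus has covariance $Q^m\Sigma_k$. By (2), $X_j$ has covariance $V I/(K^2\lambda)$. The total power in every channel use is

$$
\frac V{K\lambda}=\frac{V(1-Q)}{K(1-q)}=P^\star .
$$

**Rounding.** Round each real coordinate of $z_j$ to a multiple of $\zeta=Q^{J/2}/J$. Each client then stores at most $2b(JR+O(\ln J))$ nats. The total memory per use is at most $KbR/D+o(1)=S+o(1)$.

In phase $k$, rounding changes the received signal to $\sqrt{VQ^{-m}}(e_k+\xi_k)+G$, where $\|\xi_k\|=O(\zeta)$. This adds $-(1-Q)\xi_k$ to the update of $e_k$. Run the rounded and unrounded systems with the same noise. Their errors differ by $O(\zeta)$ at all times, since the update contracts by $Q<1$.

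Consequently, the transmitted vectors differ by $O(Q^{-m/2}\zeta)=O(1/J)$, and the power tends to $P^\star$. The final root mean squared error is $O(Q^{J/2})$. Chebyshev's inequality and the grid spacing give error probability $O(J^{-2})$.

**Part 1.** With $\alpha=K/r$, the conditions $\alpha(K-\alpha)\ge K$ and $r(K-r)\ge K$ are equivalent. For $K\ge5$, they define a nondegenerate interval, and closure extends the result from its rational points to all its points. For $K\le4$, they hold only at $K=4$, $r=2$, where $\alpha$ is an integer.

**Part 2.** Write this interval as $[r_-,r_+]$. Then $r_-r_+=K$. Substitution shows that $1+2/K$ lies in the interval when $K\ge5$, so $r_-\le1+2/K$.

For every $r\in[1,K]$, there is therefore an $r'\in\{1\}\cup[r_-,r_+]$ with $1\le r/r'\le r_-$. Use the optimal scheme for $r'$. Concavity gives $g_K(rR)\le(r/r')g_K(r'R)$, so its power is at most $r_-P^\star$.

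**Part 3.** The converse follows from $R\le S$ and $g_K(S)\le2S$. If $R>0$ is below the right side of (8), then $r=S/R>1$. For all large $K$, we have $r(K-r)\ge K$, while $P^\star\to2\sinh^2R/S<P$. Part 1 shows that $R$ is achievable. ∎

## Appendix E: A Layered Codebook

The following form of Marton coding also controls the sizes of the projections of the code.

Let $U=(U_1,\dots,U_K)$ be centered Gaussian with nonsingular covariance, and let $Y=\sum_lU_l+G$. Write $[K]=\{1,\dots,K\}$. For rates $\varrho_l$ and $\mathcal I\subseteq[K]$, define

$$
\Gamma(\mathcal I)=\sum_{l\in\mathcal I}h(U_l)-h(U_{\mathcal I}),\qquad
F(\mathcal I)=\sum_{l\in\mathcal I}\varrho_l-\Gamma(\mathcal I).
$$

Both vanish on the empty set.

**Lemma 3.** Suppose that $F(\mathcal I)>0$ for every nonempty $\mathcal I$, and that

$$
F([K])-F(\mathcal I)<I(U;Y\mid U_{\mathcal I})\quad\text{for every }\mathcal I\subsetneq[K]. \tag{13}
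$$

For every $\epsilon>0$ and all large $n$, there are codewords $c_l(m_l)\in\mathbb R^n$ and a set $\mathcal C$ of index tuples $m=(m_1,\dots,m_K)$ such that:

1. $|\mathcal C|\ge e^{n(F([K])-2\epsilon)}$.
2. For each $\mathcal I$, the set $\{m_{\mathcal I}:m\in\mathcal C\}$ has at most $e^{n(F(\mathcal I)+3\epsilon)}$ elements.
3. For $m\in\mathcal C$, each $\langle c_l(m_l),c_{l'}(m_{l'})\rangle/n$ is within $\epsilon$ of $\mathbb E[U_lU_{l'}]$.
4. One decoder recovers each $m\in\mathcal C$ from $\sum_lc_l(m_l)+G$ with error probability at most $\epsilon$.

*Proof.* Let $p$ denote the $n$-fold product densities of $(U,Y)$, and set

$$
\imath_{\mathcal I}=\ln\frac{p(c_{\mathcal I})}{\prod_{l\in\mathcal I}p(c_l)},\qquad
\jmath_{\mathcal I}=\ln\frac{p(c_{\mathcal I^c}\mid c_{\mathcal I},y)}{\prod_{l\notin\mathcal I}p(c_l)} .
$$

Their means per letter are $\Gamma(\mathcal I)$ and

$$
\bar\jmath(\mathcal I)=\Gamma([K])-\Gamma(\mathcal I)+I(U;Y\mid U_{\mathcal I}).
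$$

By (13), after decreasing $\epsilon$, we have $\sum_{l\notin\mathcal I}\varrho_l<\bar\jmath(\mathcal I)-\epsilon$ for all proper $\mathcal I$.

Give layer $l$ a total of $\lceil e^{n\varrho_l}\rceil$ indices, and choose a uniform tuple $m^*$. Under a law $\mathbb Q$, draw all codewords independently from their marginals. Under a law $\mathbb P$, do the same except that the codewords at $m^*$ are drawn jointly from $p$. Thus $d\mathbb P/d\mathbb Q=e^{\imath_{[K]}}$, evaluated at $m^*$.

Call $m_{\mathcal I}$ *typical* if its codewords satisfy $|\imath_{\mathcal J}-n\Gamma(\mathcal J)|\le n\epsilon$ for all $\mathcal J\subseteq\mathcal I$. The decoder seeks the unique tuple with $\jmath_{\mathcal I}\ge n(\bar\jmath(\mathcal I)-\epsilon)$ for all proper $\mathcal I$. Let $\mathcal C$ consist of the typical tuples that satisfy items 3 and 4. This set depends only on the codebooks.

*Decoding.* Transmit $m^*$ under $\mathbb P$. It passes the decoding test with probability tending to one. A wrong tuple that agrees with $m^*$ exactly on $\mathcal I$ has its remaining codewords independent of $(c_{\mathcal I},y)$ and of one another. For this tuple, $\mathbb Ee^{\jmath_{\mathcal I}}=1$, so it passes with probability at most $e^{-n(\bar\jmath(\mathcal I)-\epsilon)}$.

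The union bound shows that the error probability vanishes. Markov's inequality and the law of large numbers give $\mathbb P(m^*\in\mathcal C)\to1$.

*Size.* Let $Z=e^{n(F([K])-2\epsilon)}$. Under $\mathbb Q$, the tuple $m^*$ is independent of $\mathcal C$. Hence

$$
\mathbb P(m^*\in\mathcal C,\ |\mathcal C|<Z)\le e^{n(\Gamma([K])+\epsilon)}\,Z\,e^{-n\sum_l\varrho_l}=e^{-n\epsilon}.
$$

*Projections.* Suppose $m_{\mathcal I}$ agrees with $m^*$ exactly on $\mathcal J\subseteq\mathcal I$. Under $\mathbb P$, its codewords have density $p(c_{\mathcal I})e^{\imath_{\mathcal J}-\imath_{\mathcal I}}$. It is therefore typical with probability at most $e^{-n(\Gamma(\mathcal I)-\Gamma(\mathcal J)-2\epsilon)}$.

The expected number of typical $m_{\mathcal I}$ is at most

$$
2^K\sum_{\mathcal J\subseteq\mathcal I}e^{n(F(\mathcal I)-F(\mathcal J)+2\epsilon)}\le4^Ke^{n(F(\mathcal I)+2\epsilon)} .
$$

Markov's inequality gives item 2 with probability tending to one. Some realization of the codebooks has all four properties. ∎

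## Appendix F: Proof of Theorem 3

**Converse.** For $u\ge V$, use (5). For $0<u\le V$, take $t=u/V$ in (6). Then

$$
x=\tfrac12\ln(1+u),\qquad 4\sinh^2x=\frac{u^2}{1+u},\qquad g_K(x+S(u)-R)=\frac u{1+u/K}.
$$

Substitution gives $P\ge P(u)$. For $u=0$, let $u\downarrow0$ and use the fact that extra memory cannot increase the least power.

**The layers.** Fix $0<u\le V$ and $t=u/V$. Take

$$
\operatorname{Cov}(U)=\frac V{K(1+u)}\Big(I+\frac uK\mathbf 1\mathbf 1^{\mathsf T}\Big),\qquad Y'=\sqrt t\,Y+\sqrt{1-t}\,G'. \tag{14}
$$

Then $\operatorname{Var}(\sum_lU_l)=V$, so $I(U;Y)=R$. Also, $\operatorname{Var}Y'=1+u$ and $\operatorname{Cov}(U_l,Y')=\sqrt t\,V/K$. It follows that

$$
\operatorname{Cov}(U\mid Y')=\frac V{K(1+u)}I .
$$

Thus the $U_l$ are independent given $Y'$, and

$$
I(U_{\mathcal I};Y')=\tfrac12\ln\Big(1+\frac{u|\mathcal I|}K\Big),\qquad
\Gamma(\mathcal I)=\sum_{l\in\mathcal I}I(U_l;Y')-I(U_{\mathcal I};Y').
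$$

Define $\eta_l=I(U_l;Y\mid Y',U_1,\dots,U_{l-1})$ and $\eta(\mathcal I)=\sum_{l\in\mathcal I}\eta_l$. The chain rule gives $\eta([K])=R-\frac12\ln(1+u)$.

By conditional independence, $\eta_l=I(U_l;Y,U_1,\dots,U_{l-1}\mid Y')$. Dropping the earlier indices outside $\mathcal I$ can only decrease this quantity. Another use of the chain rule gives

$$
\eta(\mathcal I)\ge I(U_{\mathcal I};Y\mid Y')=I(U_{\mathcal I};Y)-I(U_{\mathcal I};Y'). \tag{15}
$$

Choose $\varrho_l=I(U_l;Y')+\eta_l-\epsilon'$, with $\epsilon'>0$ small. Then

$$
F(\mathcal I)=I(U_{\mathcal I};Y')+\eta(\mathcal I)-|\mathcal I|\epsilon'
$$

is positive for nonempty $\mathcal I$, and $F([K])=R-K\epsilon'$. By (15), every proper $\mathcal I$ satisfies

$$
F([K])-F(\mathcal I)\le R-I(U_{\mathcal I};Y)-\epsilon'=I(U;Y\mid U_{\mathcal I})-\epsilon'.
$$

Lemma 3 applies. Use $\mathcal C$ as the answer set and let $\epsilon,\epsilon'\to0$.

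**The range $u\le V$.** Client $j$ stores $m_j$ and sends $c_j(m_j)$. The limiting memory is at most

$$
\sum_j\big(I(U_j;Y')+\eta_j\big)=S(u),
$$

and the limiting power is $\operatorname{tr}\operatorname{Cov}(U)=P(u)$. Closure covers $u=0$.

**Integer sharing.** Use (14) with $u=V$, so that all $\eta_l$ vanish. For $\ell\in[K]$, let $\mathcal I_j=\{j,\dots,j+\ell-1\}$ modulo $K$. Client $j$ stores the position of $m_{\mathcal I_j}$ in the projection of $\mathcal C$ and sends

$$
\frac1\ell\sum_{l\in\mathcal I_j}c_l(m_l).
$$

These signals add to $\sum_lc_l(m_l)$, so the same decoder works. By items 2 and 3 of Lemma 3, the limiting memory and power are at most

$$
\frac K2\ln\Big(1+\frac{\ell V}K\Big)=S(\ell V),\qquad
\frac V{1+V}\Big(\frac1\ell+\frac VK\Big)=P(\ell V). \tag{16}
$$

**Noninteger sharing.** Write $u/V=\ell+\vartheta$ with $0<\vartheta<1$. Time-share the schemes for $\ell$ and $\ell+1$ with weights $1-\vartheta$ and $\vartheta$. Concavity of the logarithm keeps the memory at most $S(u)$. For the power, use (16) and

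$$
(\ell+\vartheta)\Big(\frac{1-\vartheta}\ell+\frac\vartheta{\ell+1}\Big)=1+\frac{\vartheta(1-\vartheta)}{\ell(\ell+1)}\le1+\frac1{4\ell(\ell+1)} .
$$

This proves the theorem. ∎

## Appendix G: Proofs of the Corollaries

**Corollary 1.** Theorem 1 gives $R_0\le C(S,P)$. By (4) and (12), the average of $I(W_i;T,Y)$ is at most $n(C(S,P)+\delta)$. The expected cross-entropy for query $i$ is at least $H(W_i)-I(W_i;T,Y)$. For Gaussian targets, the rate–distortion bound [27] makes the mean squared error per coordinate at least $e^{-2I(W_i;T,Y)/d}$. Averaging, with Jensen's inequality in the Gaussian case, proves both claims. ∎

**Corollary 2.** A diamond code is a one-shot system with $M=1$, $N=K$, $S=Kc$ and $P=KP_0$. Appendix B uses the memory constraint only through $\sum_jH(\theta_j)\le LS$, so it also covers the entropy constraints of [11]. Concatenating the $K$ cyclic shifts of our code equalizes the relays' rates and powers.

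If $P_K^{\rm one}(R,S)=P$, no larger rate is achievable with these budgets. Otherwise, adding silent channel uses would achieve rate $R$ with less power. Part 2 now follows from Theorem 3 and (16).

For part 1, the case $c\le C_C$ is in [11]. For larger $c$, the Marton rate is $R=\frac12\ln(1+V)$, where $\rho\in(0,1)$ is determined by

$$
V=KP_0\big(1+(K-1)\rho\big),\qquad
Kc=R-\tfrac12\ln\!\big[(1-\rho)^{K-1}(1+(K-1)\rho)\big].
$$

Put $u=K\rho/(1-\rho)$. The condition $u\le V$ is equivalent to

$$
(K-1)\rho^2-(K-2-1/P_0)\rho-1\le0 .
$$

The positive root of this quadratic is the correlation that defines $C_U$ in [11, (42)–(43)]. Since $c$ increases with $\rho$, the condition is exactly $c\le C_U$. In this range, substitution gives $Kc=S(u)$ and $KP_0=P(u)$, so Theorem 3 applies. ∎
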